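\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{The Price of Simple Incentive Schedules for Product Marketing on Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dayama, Karnik and Narahari introduced a mean-field model in which a seller, facing a competitor, times direct incentives and referral rewards. They showed that on a regular network it is optimal to run each program at most twice, at the start and at the end. We ask what this rule costs on other networks, when the dates are chosen separately for each degree class. Suppose that pay-outs are at most a fraction $\kappa<1$ of the price. We prove that the worst-case ratio between the optimal profit and the best profit under the rule, over all networks, rates and initial states, is exactly $1+W\big(\kappa/(e(1-\kappa))\big)$, where $W$ is the Lambert function. For pay-outs up to $30\%$ the rule thus secures $87.9\%$ of the optimum. We also find the exact ratio for schedules with $n$ pauses, for every $n$. In contrast, running each program only once has worst-case ratio $1/(1-\kappa)$, the same as never switching the programs off. The worst-case instances use initial states that differ between classes.
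\end{abstract}

\section{Introduction}

A seller who relies on word of mouth can pay buyers to purchase, and she can pay customers to refer their friends. Both payments speed up adoption and keep buyers away from her competitor. Both are also spent on sales that would have happened anyway. She therefore has to decide when to offer them, and she would like a plan with few dates in it.

Dayama, Karnik and Narahari \cite{DKN} formulated this decision as an optimal control problem on a network of degree classes. Their main result is that each program should be on, then off, then on again. The result is proved for regular networks, where there is a single class. With several classes, the best time to reach one of them depends on what the seller and the competitor are doing in all the others. A small delay in one class can be amplified by the competitor's word of mouth, so it is not clear that a simple plan is even approximately right.

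This paper determines how much profit a seller can lose by following the on--off--on rule on an arbitrary network, and how much each additional pause recovers.

\subsection{Related Work}

Hartline et al.\ \cite{HMS} and Arthur et al.\ \cite{AMSX} prove constant-factor guarantees for {\em influence-and-exploit} pricing. Fotakis and Siminelakis \cite{FS} show that it earns a $0.911$ fraction of the optimum in the undirected uniform additive model. These models have no competing cascade, and the decisions are prices and the order of offers.

Kandhway and Kuri \cite{KK} study optimal campaigns over degree classes, and Fibich and Golan \cite{FG} study optimal promotions in the Bass model on networks. Eshghi et al.\ prove that single-threshold policies are optimal for patching a clustered epidemic under concave costs \cite{EKSV}. For linear opinion dynamics, the number of switches can be bounded in terms of the network \cite{Waves}. These works describe the optimum. The approximation of a control by one with few switches is studied by Sager and Zeile \cite{SZ}. Turning such an approximation into a bound on the objective brings in the Lipschitz constant of the dynamics and the horizon. We know of no earlier bound for the model of \cite{DKN} that is independent of the network, the rates and the horizon.

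Our proofs borrow several ideas. For one pause, the geometric problem we reach is the familiar comparison of a posted price with full surplus. Its solution uses the equal-revenue curve and a log-uniform random price, as in Bergemann and Schlag \cite{BS}. Elmachtoub et al.\ \cite{EGH} obtain Lambert-function bounds for such comparisons. The function that governs $n$ pauses also occurs in Erlang's waiting-time formula for the M/D/1 queue. Lemma~\ref{lem:dom} adapts the comparison principle for monotone systems \cite{Smith}, and Lemma~\ref{lem:extremal} is a calibration argument in the style of the calculus of variations. Amplifying gadgets, of a different design from ours, are used for competitive contagion by Goyal and Kearns \cite{GK}.

\subsection{Our Contributions}

We work with the differential equations of \cite{DKN} and assume that each pay-out is at most a fraction $\kappa\in(0,1)$ of the price. For $n\ge1$, let $\rho_n=\rho_n(\kappa)$ be the unique root $\rho>1$ of
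\begin{equation}\label{eq:rho}
(\rho-1)\sum_{j=0}^{n}\frac{(\rho(j-n))^j}{j!}\,e^{\rho(n-j)}=\frac{\kappa}{1-\kappa}.
\end{equation}
We prove the following.
\begin{enumerate}
\item On every network, any strategy can be replaced by one in which each program pauses at most $n$ times in each class, and which keeps at least a fraction $1/\rho_n$ of the profit of every class (Proposition~\ref{prop:upper}). For $n=1$, which is the rule of \cite{DKN}, and for large $n$ with $\kappa$ fixed,
\[
\rho_1=1+W\Big(\frac{\kappa}{e(1-\kappa)}\Big),\qquad
\rho_n=1+\frac1{2n}\ln\frac1{1-\kappa}+O(n^{-2}).
\]
\item For every $n$ and $\kappa$, the constant $\rho_n$ is best possible over all networks, rates and initial states (Proposition~\ref{prop:lower}). In particular, no fixed number of pauses is always optimal, so the restriction to regular networks in \cite{DKN} does lose generality.
\item If each program is run only once in each class, in either order and with any overlap, the worst-case ratio is exactly $1/(1-\kappa)$ (Proposition~\ref{prop:once}). As $\kappa\to1$, the second run reduces this ratio to about its logarithm.
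\end{enumerate}
The examples behind the last two statements use widely separated rates and class-dependent initial states. The guarantee also covers a market in which nobody has bought at time $0$, but we do not claim that it is sharp in that special case.

\section{Problem Formulation}

A {\em network} consists of a finite set of degrees $k$, a degree distribution $P(k)>0$, and link probabilities $P(k'|k)$ satisfying
\begin{equation}\label{eq:balance}
kP(k)P(k'|k)=k'P(k')P(k|k').
\end{equation}
Let $r_k$, $\theta_k$ and $i_k=1-r_k-\theta_k$ be the fractions of class $k$ that have bought from the seller, have bought from the competitor, and have not yet bought. Put $R_k=\sum_{k'}P(k'|k)r_{k'}$ and $\Theta_k=\sum_{k'}P(k'|k)\theta_{k'}$.

A {\em strategy} gives each class a referral control $u_k$ and a direct incentive control $v_k$, both measurable functions from $[0,T]$ to $[0,1]$. The dynamics are
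\begin{equation}\label{eq:ode}
\dot r_k=i_k\big[(\beta+\epsilon_1u_k)R_k+\alpha+\epsilon_2v_k\big],\qquad
\dot\theta_k=i_k\big[\gamma\Theta_k+\delta\big].
\end{equation}
The price is $1$, a referral reward costs $c$, and a direct incentive costs $c'$. The profit is $J=\sum_kP(k)J_k$, where
\[
J_k=r_k(T)-r_k(0)-\int_0^Ti_k\big[c(\beta+\epsilon_1)u_kR_k+c'(\alpha+\epsilon_2)v_k\big]dt .
\]
Fix $\kappa\in(0,1)$. An {\em instance} consists of a network, an initial state, positive numbers $\alpha,\beta,\gamma,\delta,\epsilon_1,\epsilon_2,T$, and pay-outs $c,c'\in[0,\kappa]$. Every sale earns at least $1-\kappa$, and $0\le J_k\le1$.

A control has {\em at most $n$ pauses} if it equals $0$ on a union of at most $n$ intervals and $1$ elsewhere. It {\em runs once} if it equals $1$ on one interval, possibly empty, and $0$ elsewhere. Let $V$ be the supremum of $J$ over all strategies. Let $V_n$ and $V_{\rm once}$ be the suprema over strategies all of whose controls have at most $n$ pauses, or run once, respectively. Proposition~1 of \cite{DKN} says that $V=V_1$ when there is one class.

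Two comments relate this to \cite{DKN}. First, we take (\ref{eq:ode}) as the model and make no claim about finite populations. Rates can be made small enough to be probabilities by changing the unit of time. Second, the objective in \cite{DKN} includes the constant $\sum_kP(k)r_k(0)$. Adding it preserves our guarantees, and it is arbitrarily small in our examples, so the worst-case ratios are the same.

\section{Structure of Near-Optimal Control}\label{sec:upper}

We first describe the function behind (\ref{eq:rho}). Let $p_m(s)$ be the probability that a sum of $m$ independent uniform variables on $[0,1]$ is at most $s$, and let
\[
F(s)=\sum_{m\ge0}\rho^mp_m(s).
\]
Then $F=0$ on $(-\infty,0)$, and $F(s)=1+\rho\int_{s-1}^sF$ for $s\ge0$. Thus $F(0)=1$, $F$ is continuous on $[0,\infty)$, and
\begin{equation}\label{eq:delay}
F'(s)=\rho\,\big(F(s)-F(s-1)\big)>0\qquad(s>0,\ s\ne1).
\end{equation}
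Solving on successive unit intervals gives $F(s)=\sum_{0\le j\le s}(\rho(j-s))^je^{\rho(s-j)}/j!$. So (\ref{eq:rho}) reads
\begin{equation}\label{eq:rho2}
(\rho-1)(1-\kappa)=\kappa/F(n).
\end{equation}
Since $F(n)$ increases with $\rho$, there is exactly one root $\rho_n>1$. From now on $F$ is taken with $\rho=\rho_n$.

\begin{proposition}\label{prop:upper}
Let $n\ge1$. For every instance and every strategy there is a strategy, marked by hats, whose controls have at most $n$ pauses and which satisfies, for all $k$ and $t$,
\[
\hat r_k(t)\ge r_k(t),\qquad \hat\theta_k(t)\le\theta_k(t),\qquad \hat J_k\ge J_k/\rho_n .
\]
In particular, $V\le\rho_nV_n$.
\end{proposition}

\noindent{\em Proof.}
We express the profit of each class through the area under a curve. We then show that any staircase under that curve can be earned with one pause per step, without harming any other class.

A class with $i_k(0)=0$ never changes and earns nothing, so we leave its programs on. In every other class $i_k>0$ and $r_k$ is strictly increasing, under any strategy. Fix such a class and drop its index. Describe the two programs by
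\[
(z_1,b_1,L_1,c_1)=(u,\beta R,1+\epsilon_1/\beta,c),\quad
(z_2,b_2,L_2,c_2)=(v,\alpha,1+\epsilon_2/\alpha,c').
\]
Let $\bar r=r(T)$ and $S=\bar r-r(0)$. For $t<T$ define
\[
E=\ln\frac S{\bar r-r},\quad \phi=\frac i{\bar r-r},\quad
A_j(t)=\int_0^t\phi\,b_jz_j,\quad \Pi=\frac1\kappa\sum_jc_jL_jA_j .
\]
Then
\begin{equation}\label{eq:E}
\dot E=\sum_j\phi\,b_j\big(1+(L_j-1)z_j\big),\qquad 0\le\dot\Pi\le\dot E .
\end{equation}
Sales accrue at rate $Se^{-E}\dot E$ and costs at rate $\kappa Se^{-E}\dot\Pi$. Hence profit accrues at rate
\begin{equation}\label{eq:rate}
(1-\kappa)\dot r+\kappa Se^{-E}(\dot E-\dot\Pi).
\end{equation}
Put $x=1-e^{-(E-\Pi)}$ and $y=e^{-\Pi}$. Then $x$ is nondecreasing, $y$ is nonincreasing, and $e^{-E}d(E-\Pi)=y\,dx$. For $0\le\xi<x(T^-)$, let $Y(\xi)$ be the value of $y$ at the first time when $x=\xi$. Let $Y=0$ on the rest of $[0,1]$. Then $Y$ is nonincreasing and
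\begin{equation}\label{eq:area}
J_k=S\Big(1-\kappa+\kappa\int_0^1Y\Big).
\end{equation}

\medskip\noindent{\em The new strategy.}
In each class choose cuts $0=t_0<t_1<\dots<t_q<T$, with $0\le q\le n$. They may differ between classes. Define the quotas
\[
a_{jl}=A_j(t_l)-A_j(t_{l-1}).
\]
The quantities $\hat E,\hat\phi,\hat A_j,\hat\Pi$ of the new trajectory are formed with the {\em old} constants $\bar r$ and $S$, as long as $\hat r<\bar r$.

The class is in {\em phase $l$}, for $1\le l\le q$, while $r(t_{l-1})\le\hat r<r(t_l)$. Program $j$ is on from the start of the phase until the integral of $\hat\phi\,\hat b_j$ over the phase so far reaches $a_{jl}$. It is off for whatever remains of the phase. Once $\hat r\ge r(t_q)$, both programs stay on.

All classes follow these rules simultaneously. There are only finitely many switching events, so solving (\ref{eq:ode}) from one event to the next defines an open-loop strategy. Each control pauses at most once per phase.

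\begin{lemma}\label{lem:dom}
$\hat r_k(t)\ge r_k(t)$ and $\hat\theta_k(t)\le\theta_k(t)$ for all $k$ and $t$.
\end{lemma}
\begin{proof}
Let $\Delta=\max_k\max\{r_k-\hat r_k,\ \hat\theta_k-\theta_k,\ 0\}$, a continuous function with $\Delta(0)=0$. Suppose that $\Delta=0$ on $[0,t^*]$, where $t^*<T$. We show that each difference in this maximum is at most $K\int_{t^*}^t\Delta$ on a short interval $I=[t^*,t^{**}]$. Here $K$ denotes a constant that may change from line to line. Gronwall's inequality then gives $\Delta=0$ on $I$, which suffices.

Fix a class. Wherever $\hat\theta>\theta$, we have $\hat\imath-i\le r-\hat r\le\Delta$ and $\hat\Theta-\Theta\le K\Delta$. There the derivative of $\hat\theta-\theta$ is at most $K\Delta$, which gives the bound for this difference.

For $r-\hat r$, we may assume $\hat r(t^*)=r(t^*)$, since otherwise the difference is negative on a short interval. Suppose first that $t^*\ge t_q$. Both new controls then equal $1$ on $I$. Wherever $r>\hat r$, we have $i-\hat\imath\le\Delta$ and $R-\hat R\le K\Delta$, so the derivative of $r-\hat r$ is at most $K\Delta$.

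Now suppose that $t_{l-1}\le t^*<t_l$. Shorten $I$ so that $t^{**}<t_l$ and the class stays in phase $l$ on $I$. This phase began at a time $\hat t\le t_{l-1}$, because $\Delta(t_{l-1})=0$. On $[t_{l-1},t^{**}]$, both $r$ and $\hat r$ are below $r(t_l)<\bar r$, and
\[
\phi-\hat\phi=(1-\bar r-\theta)\Big(\frac1{\bar r-r}-\frac1{\bar r-\hat r}\Big)+\frac{\hat\theta-\theta}{\bar r-\hat r}.
\]
The choice of $\bar r$ ensures that $1-\bar r-\theta\ge i(T)\ge0$. Hence $\phi-\hat\phi\le K\Delta$, and so $\phi b_j-\hat\phi\hat b_j\le K\Delta$. It follows that
\[
C_j(t):=\int_{t_{l-1}}^t\phi b_j\quad\text{and}\quad \hat C_j(t):=\int_{\hat t}^t\hat\phi\hat b_j
\]
satisfy $C_j-\hat C_j\le K\int_{t^*}^t\Delta$ on $I$. Let $g_j(C)=C+(L_j-1)\min\{C,a_{jl}\}$, an increasing Lipschitz function. By (\ref{eq:E}) and the switching rule,
\[
E(t)-E(t_{l-1})\le\sum_jg_j(C_j(t)),\qquad
\hat E(t)-E(t_{l-1})=\sum_jg_j(\hat C_j(t)).
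\]
Therefore $r-\hat r=S(e^{-\hat E}-e^{-E})\le\max\{E-\hat E,0\}\le K\int_{t^*}^t\Delta$. \qed
\end{proof}

The next lemma shows that the cuts earn the staircase they define.

\begin{lemma}\label{lem:profit}
$\hat J_k\ge S\big(1-\kappa+\kappa\sum_{l=1}^qy(t_l)\,(x(t_l)-x(t_{l-1}))\big)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dom}, new sales total at least $S$ and all $q$ phases are completed. In phase $l$, $\hat E$ runs from $E(t_{l-1})$ to $E(t_l)$, and the quotas let $\hat\Pi$ grow by at most $\Pi(t_l)-\Pi(t_{l-1})$. So $\hat E-\hat\Pi$ grows by at least $\ell$, the growth of $E-\Pi$ over $[t_{l-1},t_l]$. Since $0\le d(\hat E-\hat\Pi)\le d\hat E$ and $e^{-s}$ is decreasing,
\[
\int_{\text{phase }l}e^{-\hat E}\,d(\hat E-\hat\Pi)\ \ge\ \int_{E(t_l)-\ell}^{E(t_l)}e^{-s}ds
=y(t_l)\big(x(t_l)-x(t_{l-1})\big).
\]
Now integrate (\ref{eq:rate}) over the phases, and note that each later sale earns at least $1-\kappa$. \qed
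\end{proof}

It remains to choose the cuts. An {\em $n$-step staircase} for a nonincreasing $Y:[0,1]\to[0,1]$ is a sequence $0=\xi_0\le\dots\le\xi_n\le1$. Its {\em area} is $\sum_l(\xi_l-\xi_{l-1})Y(\xi_l)$, which is the area of the union of the rectangles $[0,\xi_l]\times[0,Y(\xi_l)]$.

\begin{lemma}\label{lem:stair}
Let $\tau$ be uniform on $[0,1)$ and let $\xi_l=F(\tau+l-1)/F(n)$. The expected area $\bar a$ of this staircase satisfies
\[
\rho_n(1-\kappa+\kappa\bar a)\ge1-\kappa+\kappa\int_0^1Y,
\]
with equality if $Y=1$ on $[0,1/F(n)]$.
\end{lemma}
\begin{proof}
By (\ref{eq:delay}),
\[
\rho_n\bar a=\int_0^n\frac{F'(s)}{F(n)}\,Y\Big(\frac{F(s)}{F(n)}\Big)ds=\int_{1/F(n)}^1Y\ \ge\ \int_0^1Y-\frac1{F(n)} .
\]
Multiply by $\kappa$ and use (\ref{eq:rho2}). \qed
\end{proof}

In each class take a staircase of area at least $\bar a$. Discard repeated points and points $\xi_l\ge x(T^-)$ with $l\ge1$, which contribute nothing. Let $t_l$ be the first time when $x=\xi_l$. Lemmas~\ref{lem:profit} and~\ref{lem:stair} and (\ref{eq:area}) give $\hat J_k\ge J_k/\rho_n$. Together with Lemma~\ref{lem:dom}, this proves the proposition. \hfill$\blacksquare$

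\medskip
The construction has a simple reading. The seller divides the intended sales of a class into $n$ stages and a remainder. She spends each stage's quota of incentives at the start of that stage, and she pays for every sale in the remainder. Earlier spending reaches more buyers who would have bought anyway, and this is the source of the loss. In return no class ever falls behind, so the network has no delay to amplify.

The proof treats each class with its own constants and uses only that the weights $P(k'|k)$ are nonnegative. Proposition~\ref{prop:upper} therefore also holds with class-dependent rates, and with total instead of average influence. Both extensions of the model are suggested in \cite{DKN}.

\section{Impact of Network Structure on Simple Schedules}\label{sec:lower}

We now show that a network can force the whole of this loss. This is so however small the relative effect $\epsilon_1/\beta$ of a referral reward is.

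\begin{proposition}\label{prop:lower}
Let $n\ge1$ and $L>1$. The supremum of $V/V_n$ over instances with $V>0$, $c=c'=\kappa$ and $\epsilon_1=(L-1)\beta$ equals $\rho_n$.
\end{proposition}

\begin{proposition}\label{prop:once}
On every instance $V\le V_{\rm once}/(1-\kappa)$. For each $L>1$, the supremum of $V/V_{\rm once}$ over the instances of Proposition~\ref{prop:lower} equals $1/(1-\kappa)$.
\end{proposition}

\subsection{Networks that Enforce a Schedule}

It is convenient to work with a {\em reduced system}. This has finitely many classes $a$, with $i_a(0)=1$, dynamics
\begin{equation}\label{eq:reduced}
\dot r_a=\nu_a\big(1+(L-1)u_a\big)i_a,\qquad
\dot\theta_a=i_a\Big(\sum_bB_{ab}\theta_b+\sum_j\sigma_{aj}\mathbf 1_{t\ge s_j}\Big),
\end{equation}
and profits
\begin{equation}\label{eq:redprofit}
\tilde J_a=(1-\kappa)r_a(T)+\kappa\int_0^T\nu_a(1-u_a)\,i_a\,dt .
\end{equation}
Here $\nu_a>0$, $B_{ab},\sigma_{aj}\ge0$, and there are finitely many dates $s_j$. The classes must have integer ranks such that $B_{ab}=B_{ba}$ for classes of equal rank, and $B_{ab}=0$ if $b$ has lower rank than $a$. The following lemma says that nothing is lost by this simplification.

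\begin{lemma}\label{lem:real}
Take a reduced system, a probability vector $\pi$ on its classes, and $\eta>0$. There is an instance with $c=c'=\kappa$ and $\epsilon_1=(L-1)\beta$, whose classes include the given ones, such that every strategy satisfies $|J-\sum_a\pi_a\tilde J_a|\le\eta$. Here $\tilde J_a$ is evaluated at the strategy's referral controls.
\end{lemma}
\begin{proof}
At first let $\alpha=\delta=\epsilon_2=0$, and use a stochastic matrix $Q$ in place of $P(\cdot|\cdot)$. Put $\beta=2\max_a\nu_a$. Add the following classes, each giving weight $1$ to itself:
\begin{itemize}
\item a customer class, with $r(0)=1$;
\item an idle class, with $i(0)=1$;
\item for each $j$ a timer, with $r(0)=0$ and $\theta(0)=1/(1+e^{\gamma s_j})$.
\end{itemize}
The controls have no effect on these classes. The first two are constant. Timer $j$ has $r=0$ and $\theta(t)=1/(1+e^{\gamma(s_j-t)})$, which tends to $\mathbf 1_{t\ge s_j}$ in $L^1[0,T]$ as $\gamma\to\infty$.

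Let an original class $a$ give weight $B_{ab}/\gamma$ to class $b$, weight $\sigma_{aj}/\gamma$ to timer $j$, weight $\nu_a/\beta$ to the customer class, and the rest to the idle class. This is possible for large $\gamma$. Then $\beta R_a=\nu_a+O(1/\gamma)$, and $\gamma\Theta_a$ is the last bracket of (\ref{eq:reduced}) with timers in place of steps. By Gronwall's inequality, with a Lipschitz constant independent of $\gamma$, we have $J_a\to\tilde J_a$ uniformly over strategies. Fix a large $\gamma$.

Next we arrange (\ref{eq:balance}). Give the added classes a common rank above all others. For any two classes with $\mathrm{rank}(a)\le\mathrm{rank}(b)$ put
\[
w_{ab}=w_{ba}=w^{\mathrm{rank}(a)}Q_{ab},\qquad w_a=\sum_bw_{ab}.
\]
This is consistent because $Q$ is symmetric within each rank. As $w\to\infty$, $w_{ab}/w_a\to Q_{ab}$ for all $a,b$. Replace $Q$ by this matrix for a large $w$, and make $\alpha,\delta,\epsilon_2$ small and positive. By Gronwall's inequality again, each $J_a$ changes arbitrarily little, uniformly over strategies.

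Finally, give the classes distinct integer degrees $k_a$, and set $P(k_a)\propto w_a/k_a$ and $P(k_b|k_a)=w_{ab}/w_a$. Then (\ref{eq:balance}) holds. The degrees do not affect the class profits, which lie in $[0,1]$. They can be chosen to bring $P$ arbitrarily close to $\pi$, extended by zero to the added classes. \qed
\end{proof}

Our building block is a {\em cell}. It consists of a {\em market} (class $1$) and an {\em alarm} (class $2$), with $i_1(0)=i_2(0)=1$ and
\begin{align*}
\dot r_1&=(1+(L-1)u_1)\,i_1,&\dot\theta_1&=i_1\big(\Gamma\theta_2+\sigma(t)+f(t)\big),\\
\dot r_2&=M(1+(L-1)u_2)\,i_2,&\dot\theta_2&=\Gamma i_2\theta_1 .
\end{align*}
Here $\sigma\ge0$ is a nondecreasing step function, and $f\ge0$ is a bounded input from other cells. The competitor's product multiplies between the two classes at a rate that depends on how many potential buyers remain. We tune the seeds $\sigma$ so that it takes off if the seller falls behind a chosen schedule.

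For a control $u_1$ write
\[
U(t)=\int_0^tu_1,\qquad h(t)=e^{-t-(L-1)U(t)}.
\]
Thus $h$ is what $i_1$ would be without the competitor. Let $U^*,h^*$ belong to a {\em target} control $u^*$. Given $\zeta\in(0,1)$, call $u_1$ {\em late at $s$} if $h(s)\ge e^\zeta h^*(s)$. Equivalently, $U^*(s)-U(s)\ge\zeta'$, where $\zeta':=\zeta/(L-1)$.

\begin{lemma}\label{lem:alarm}
Given $T$, $u^*$ and $\zeta$, there are $M\ge1$, $\omega>0$, and a step function $\sigma$ for each $\Gamma$, with the following properties.
\begin{enumerate}
\item[(a)] If $u_1=u^*$, $u_2=1$ and $f=0$, then $\theta_2\to0$ and $i_1\to h^*$ uniformly on $[0,T]$ as $\Gamma\to\infty$.
\item[(b)] For all large $\Gamma$ the following holds for all controls and all $f\ge0$. If $u_1$ is late at some $s\le T-\zeta$, then $\theta_2(s+\zeta)\ge\omega$ and $i_1(s+\zeta)\le\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d=\zeta/(4L)$, and let $s_j=jd$ range over $[0,T]$. Choose $M\ge1$ so that $\mu=LM/2$ satisfies $1-e^{-\mu d}\ge e^{-\zeta/16}$. Put
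\[
G_j=\frac{\sqrt{h^*(s_j)}\,e^{-\mu s_j}}\mu,\qquad
\sigma_j=\exp\big(-\Gamma e^{\zeta/16}G_j\big),\qquad
\sigma(t)=\sum_j\sigma_j\mathbf 1_{t\ge s_j}.
\]

(a) Here $i_1\le h^*$ and $i_2\le e^{-2\mu t}$. So $Z=\theta_1/\sqrt{h^*}+e^{\mu t}\theta_2$ satisfies
\[
\dot Z\le\big(\Gamma\sqrt{h^*}e^{-\mu t}+\mu\big)Z+\sigma,\qquad Z(0)=0.
\]
Since $\int_{s_j}^T\sqrt{h^*}e^{-\mu t}dt\le G_j$, we get $Z\le Te^{\mu T}\sum_j\sigma_je^{\Gamma G_j}$. This is exponentially small in $\Gamma$. Hence $\Gamma\theta_2+\sigma\to0$ uniformly, which gives (a).

(b) Let $X_1(t)=\int_0^t(\Gamma\theta_2+\sigma+f)$ and $X_2(t)=\int_0^t\Gamma\theta_1$. Then $i_1=he^{-X_1}$ and $i_2\ge e^{-2\mu t-X_2}$. It follows that $\theta_a\ge e^{-2\mu T}(1-e^{-X_a})$ for $a=1,2$. Put $\omega=e^{-2\mu T}(1-e^{-\zeta/16})$, so that $X_a\ge\zeta/16$ implies $\theta_a\ge\omega$.

Take $s_j\in[s,s+d)$ and $I=[s_j,s_j+d]$, and note that $s_j+3d\le s+\zeta$. On $I$ we have
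\[
h\ge e^{-2Ld}h(s)\ge e^{\zeta/2}h^*(s_j).
\]
Suppose that $X_1$ and $X_2$ are both below $\zeta/16$ at time $s_j+d$. Then on $I$ we have $1\ge i_a\ge m_a^2$, where
\[
m_1=e^{7\zeta/32}\sqrt{h^*(s_j)},\qquad m_2(t)=e^{-\zeta/32-\mu t}.
\]
So $Z=\theta_1/m_1+\theta_2/m_2$ satisfies $\dot Z\ge\Gamma m_1m_2Z+m_1\sigma_j$ on $I$. Also,
\[
\int_Im_1m_2=e^{3\zeta/16}(1-e^{-\mu d})G_j\ge e^{\zeta/8}G_j .
\]
For $\Gamma\ge1/d$, keeping only the source term on $[s_j,s_j+1/\Gamma]$ gives
\[
Z(s_j+d)\ge\frac{m_1}{e\Gamma}\exp\big(\Gamma G_j(e^{\zeta/8}-e^{\zeta/16})\big).
\]
But $Z\le1/m_1+1/m_2(T)$. There are finitely many $j$, so this is a contradiction once $\Gamma$ exceeds a bound that is independent of the controls, $s$ and $f$.

Thus $\theta_1\ge\omega$ or $\theta_2\ge\omega$ at time $s_j+d$. Let also $\Gamma\omega d\ge\max\{\zeta/16,\ln(1/\zeta)\}$. In either case $\theta_2(s_j+2d)\ge\omega$, and then $i_1(s_j+3d)\le e^{-\Gamma\omega d}\le\zeta$. \qed
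\end{proof}

\subsection{Schedules with $n$ Pauses}

\noindent{\em Proof of Proposition~\ref{prop:lower}.}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound we first find a curve on which no staircase beats the random one of Lemma~\ref{lem:stair}. Define a continuous, positive, nonincreasing function $Y^*$ by
\[
Y^*=1\ \text{ on }\Big[0,\frac1{F(n)}\Big],\qquad
Y^*\Big(\frac{F(s)}{F(n)}\Big)=\frac{F(n-s)}{F(n)}\quad(0\le s\le n).
\]
For $n=1$ the second piece is an arc of a hyperbola. Let $a^*$ be the largest area of an $n$-step staircase for $Y^*$.

\begin{lemma}\label{lem:extremal}
$1-\kappa+\kappa\int_0^1Y^*=\rho_n(1-\kappa+\kappa a^*)$.
\end{lemma}
\begin{proof}
By the equality case of Lemma~\ref{lem:stair}, it is enough to show that each staircase used there has area $a^*$.

Raising a point $\xi_l<1/F(n)$, $l\ge1$, to $1/F(n)$ only enlarges its rectangle. So we may write $\xi_l=F(s_l)/F(n)$, with $s_0=-1$ and $0\le s_1\le\dots\le s_n\le n$. The area is then $F(n)^{-2}\sum_l\Phi(s_{l-1},s_l)$, where
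\[
\Phi(a,s)=\big(F(s)-F(a)\big)F(n-s).
\]
Let $\Psi(s)=\int_0^sF'(t)F(n-1-t)\,dt$. It is nondecreasing on $[0,n]$ and constant on $[n-1,n]$. Using (\ref{eq:delay}) at $s$ and at $n-s$, we get for almost every $s\in[0,n]$
\begin{equation}\label{eq:calib}
\frac\partial{\partial s}\big[\Phi(a,s)-\Psi(s)\big]=\big(F(a)-F(s-1)\big)F'(n-s).
\end{equation}
For $a=-1$ this is zero on $(0,1)$ and negative afterwards. Hence
\[
\Phi(-1,s)\le F(n)+\Psi(s),\quad\text{with equality for }s\le1 .
\]
For $a\in[0,n]$, (\ref{eq:calib}) shows that $\Phi(a,s)-\Psi(s)+\Psi(a)$ is largest at $s=\min\{a+1,n\}$. Put $D=F(n)-F(n-1)$. For $a\ge n-1$ the maximum is $F(n)-F(a)\le D$. For $a\le n-1$ its derivative in $a$ is $-F'(a)F(n-1-a)+\Psi'(a)=0$ almost everywhere, so it equals $D$. Hence
\[
\Phi(a,s)\le D+\Psi(s)-\Psi(a),\quad\text{with equality for }s=a+1 .
\]
Summing gives $\sum_l\Phi(s_{l-1},s_l)\le F(n)+(n-1)D+\Psi(n)$. Equality holds when $s_l=\tau+l-1$ for $1\le l\le n$, for any $\tau\in[0,1)$. \qed
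\end{proof}

We now make one cell, with $f=0$, enforce this curve. For a control $u_1$ with values in $\{0,1\}$, put $x=1-e^{-(t-U)}$ and $y=e^{-LU}$. Only $y$ moves while the program is on, only $x$ moves while it is off, and $(1-u_1)h\,dt=y\,dx$.

Let $\eta>0$. Choose $0=\xi_0<\dots<\xi_q<1$, with $q$ as large as needed, so that
\[
\sum_l(\xi_l-\xi_{l-1})Y^*(\xi_l)\ge\int_0^1Y^*-\eta .
\]
For $l=1,\dots,q$ in turn, the target $u^*$ is on until $y^*=Y^*(\xi_l)$ and then off until $x^*=\xi_l$. After that it stays on. Thus $y^*\le Y^*(x^*)$ at all times. Choose $T$ beyond the last pause with $h^*(T)\le\eta$. Then choose $\zeta\in(0,1)$ with $2\zeta+n(1+L)\zeta'\le\eta$, and apply Lemma~\ref{lem:alarm}. By part (a) and (\ref{eq:redprofit}), for large $\Gamma$ the target, with $u_2=1$, earns
\[
\tilde J_1\ge1-\kappa+\kappa\int_0^1Y^*-2\eta .
\]

Now let $u_1$ have at most $n$ pauses, and let $u_2$ be arbitrary. Let $s$ be the first time at which $u_1$ is late, or $T$ if there is none. We have $\int_s^T(1-u_1)i_1\le2\zeta$. Indeed, the first $\zeta$ units of time contribute at most $\zeta$, and by part (b) at most $\zeta$ potential buyers remain after that.

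Up to time $s$ we have $\int_0^s(1-u_1)i_1\le\int_0^sy\,dx$. The right side is the area of the union of the rectangles $[0,x(t_l)]\times[0,y(t_l)]$, where the $t_l$ are the right ends of the at most $n$ pauses within $[0,s]$. On $[0,s]$ we have $U\ge U^*-\zeta'$, so $x\le x^*+\zeta'$ and $y\le y^*+L\zeta'$. Moving a corner to $(x^*(t_l),y^*(t_l))$ therefore removes at most $(1+L)\zeta'$ of area. The moved rectangles lie under $Y^*$, so their union has area at most $a^*$. Altogether,
\[
\tilde J_1\le1-\kappa+\kappa a^*+\eta .
\]
Lemma~\ref{lem:real}, with $\pi$ concentrated on the market, gives an instance with
\[
\frac V{V_n}\ge\frac{1-\kappa+\kappa\int_0^1Y^*-3\eta}{1-\kappa+\kappa a^*+2\eta}.
\]
By Lemma~\ref{lem:extremal} this tends to $\rho_n$ as $\eta\to0$. \hfill$\blacksquare$

\subsection{Schedules that Run Each Program Once}

\noindent{\em Proof of Proposition~\ref{prop:once}.}
With no cuts, the strategy of Section~\ref{sec:upper} keeps both programs on throughout. Lemma~\ref{lem:profit} then gives $\hat J_k\ge(1-\kappa)S\ge(1-\kappa)J_k$, which proves the upper bound.

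For the lower bound we use a sequence of markets, so that lateness in one forfeits all the later ones. Let $\eta>0$ be small. Put $H=\ln(1/\eta)$, $T_0=2H+\eta$, $T=T_0+2$ and $m=\lceil1/\eta\rceil$. Choose $\zeta\in(0,1)$ with $\zeta'<\eta$. The target $u^*$ is off on $(\eta,\eta+H]$ and on elsewhere.

Take $m$ cells and run cell $l$ at speed $\nu_l$, so that its own time is $\nu_lt$. Let $\nu_m=1$ and $\nu_{l+1}/\nu_l=\eta/(LT)$. Apply Lemma~\ref{lem:alarm} to cell $l$ in its own time, with horizon $\nu_lT$, to get $M_l$ and $\omega_l$. Choose $B$ with $B\omega_l/\nu_l\ge H$ for all $l$. Let $\vartheta_j$ be the competitor's share in alarm $j$. In real time, add $B\sum_{j<l}\vartheta_j$ to the rate at which potential buyers of market $l$ go to the competitor. With rank $m-l$ for cell $l$, this is a reduced system.

We choose the gains $\Gamma_l$ in the order $l=m,\dots,1$, starting from the tolerance $e_m=1$. Note that $\int_\eta^{\eta+H}h^*=e^{-L\eta}(1-\eta)$. Given $e_l$, take $\Gamma_l$ so large that part (b) holds and that, in the situation of part (a), $\vartheta_l<e_l$ throughout and market $l$ earns more than $e^{-L\eta}(1-2\eta)$. By continuity there is $e_{l-1}\in(0,e_l]$ such that both inequalities persist whenever $\vartheta_j\le e_{l-1}$ for all $j<l$. Suppose that all markets follow the target and that the referral program is always on in all alarms. Induction on $l=1,\dots,m$ then shows that every market earns more than $e^{-L\eta}(1-2\eta)$.

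Now let every control run once. Consider a market that is not late at any own time up to $T_0$. It has $U(\eta)>0$ and $U(T_0)>H$, so its single run contains $[\eta,H]$. In its own time $i_1(t)\le e^{-t}$, and hence $\int(1-u_1)i_1\le2\eta$. This market earns at most $1-\kappa+2\eta$.

If some market is late by its own time $T_0$, let $l$ be the smallest such index. By part (b), $\vartheta_l\ge\omega_l$ from real time $(T_0+1)/\nu_l$ on. At real time $T/\nu_l$, each later market therefore has $i\le e^{-B\omega_l/\nu_l}\le\eta$. By then the seller has sold at most $L\nu_{l+1}T/\nu_l=\eta$ in it. So each later market earns at most $2\eta$, while market $l$ earns at most $1$.

In all cases the average profit of the $m$ markets is at most $1-\kappa+3\eta$. Apply Lemma~\ref{lem:real} with $\pi$ uniform on the markets, and let $\eta\to0$. \hfill$\blacksquare$

\section{Numerical Results}

For $n=1$, equation (\ref{eq:rho}) is $(\rho-1)e^\rho=\kappa/(1-\kappa)$, which gives the Lambert formula. In particular, $\rho_1\sim\ln\frac1{1-\kappa}$ as $\kappa\to1$.

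For general $n$, write $\rho_n=\lambda/(1-e^{-\lambda})$ with $\lambda>0$, and let $\tilde F=1+(\rho_n-1)F$. Both $\tilde F$ and $e^{\lambda s}$ solve $g(s)=\rho_n\int_{s-1}^sg$ for $s\ge0$. The inequalities $e^{\lambda s}\le\tilde F(s)\le e^{\lambda(s+1)}$ hold on $[-1,0)$, and they persist because the kernel is positive. Since $\tilde F(n)=1/(1-\kappa)$,
\[
\frac1{n+1}\ln\frac1{1-\kappa}\ \le\ \lambda\ \le\ \frac1n\ln\frac1{1-\kappa}.
\]
As $\rho_n=1+\lambda/2+O(\lambda^2)$, this proves the expansion stated in the introduction.

\begin{table}
\centering
\begin{tabular}{c|c|c|c|c}
\hline
\ $\kappa$\ &\ Run once\ &\ One pause\ &\ Two pauses\ &\ Three pauses\ \\ \hline
0.1 & 90.0 & 96.2 & 97.8 & 98.4\\
0.3 & 70.0 & 87.9 & 92.7 & 94.8\\
0.5 & 50.0 & 78.2 & 86.5 & 90.3\\
0.9 & 10.0 & 47.6 & 63.5 & 72.2\\ \hline
\end{tabular}
\medskip
\caption{Worst-case percentage of the optimal profit, rounded to one decimal}
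\label{tab:values}
\end{table}

Table~\ref{tab:values} evaluates $1-\kappa$ and $1/\rho_n$. The base scenario of \cite{DKN} has $c=0.25$ and $c'=0.3$, so the guarantees of the second row apply to those pay-outs on every network. In each row, the first pause recovers more than the next two together.

\section{Conclusion}

We have determined the exact worst-case cost of simple incentive schedules in the mean-field model of \cite{DKN}, for pay-outs below the price. The on--off--on rule is not optimal on every network, but it has a guarantee that depends on the pay-outs alone. Running each program once has no better guarantee than leaving it on, and with $n$ pauses the worst-case loss is of order $1/n$.

Two questions remain. One is the exact ratio when all classes start from an empty market, or when the ratios between the rates are bounded. The other is whether a similar guarantee holds for the stochastic process on a fixed finite graph.

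\end{document}
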